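# Adaptive minimax estimation of the optimal treatment value under every monotone overlap and margin condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax squared-error risk for the optimal treatment value over every *monotone* class of laws, given $n$ independent observations with $d$ covariate cells, a binary treatment and a binary outcome. A class is monotone if it is preserved when overlap and treatment-effect gaps (capped at $1/4$) are stochastically increased. This covers overlap floors, propensity tail and moment bounds, margin conditions, and their combinations. An explicit formula gives the risk up to universal constants for all $n\ge1$ and $d\ge2$. One deterministic polynomial-time estimator, given only the data and $d$, attains it for all these classes at once.

In particular, the known rate $\min\{1,d/[n\epsilon\log(ed)]\}$ under an overlap floor $\epsilon$ is attained without knowing $\epsilon$. The same rate holds when only the mean inverse overlap is bounded by $1/\epsilon$. Under a fixed floor and a fixed margin condition with exponent $0<\alpha<\infty$, risk $O(1/n)$ is attainable exactly when $d=O(n^{\alpha/(2+2\alpha)}\log n)$, whether or not ties are permitted.

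## 1 Introduction

The optimal treatment value is the mean outcome obtained when each covariate cell receives its better treatment. We study its estimation from $n$ independent observational records with $d$ cells, two treatments and a binary outcome. Put
$$L=\log(ed),\qquad \rho=\frac d{nL}.$$
Source [2026, Theorem 1] shows that the minimax risk has order $\min\{1,\rho/\epsilon\}$ when all propensities lie in $[\epsilon,1-\epsilon]$. Its estimator takes $\epsilon$ as an input, and its defining formula has exponentially many terms.

We replace the floor by an arbitrary monotone restriction. Let $\omega_x$ be the smaller treatment probability in cell $x$. Let $\delta_x$ be the absolute treatment effect, capped at $1/4$, with exact ties assigned the cap. Define
$$
\eta(P)=\inf_{t>0}\Big\{\frac\rho t+E\Big[\min\Big(1,\frac t{\omega_X}\Big)\mathbf 1\{\omega_X\delta_X\le t\}\Big]\Big\}
+\inf_{t>0}\Big\{\frac1{nt}+E\min\Big(1,\frac t{\omega_X}\Big)\Big\}.
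$$
Theorem 1 applies to every class $\mathcal D$ closed under stochastic increase of $(\omega_X,\delta_X)$. It shows that the minimax risk has order $\sup_{P\in\mathcal D}\eta(P)^2$, with constants independent of $n$, $d$ and $\mathcal D$.

This strengthens the earlier theorem in three ways.

- **Scope.** The floor class is one special case. The formula also gives matching bounds under margin conditions, under propensities approaching zero, and under both together.
- **Adaptation.** The same estimator is optimal over every monotone class. Not knowing the overlap or the margin costs at most a universal constant.
- **Computation.** The estimator is deterministic and can be evaluated in polynomial time. It provides the efficient procedure and numerical tolerance asked for in Source [2026, Section 6.1].

For an example, fix an overlap tail exponent $\gamma>1$ and a margin exponent $\alpha\ge0$. When $\rho\le1$, the risk has order
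$$\frac1n+\rho^{\frac{2(1+\alpha)}{2+\alpha+\alpha/\gamma}}.$$
For $\gamma\le1$, the margin condition no longer affects the order (Corollary 3).

Both bounds use one band-limited kernel in the square roots of the Poisson intensities. For the upper bound, the kernel produces a signed treatment rule whose mean is as accurate as a rule learned from about $nL$ observations. We evaluate this rule on fresh data and threshold part of the resulting bias correction. For the lower bound, the kernel's values at the even and odd integers form two nearly indistinguishable priors. Their lattice support keeps effects away from zero, so the priors can respect any margin restriction in our framework.

Section 2 reviews related work, and Section 3 sets out the model. Sections 4 and 5 present the rates and the estimator, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

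The closest result is Source [2026, Theorem 1], which extends the fixed-floor theorem of Archive [2026] to shrinking public floors. Neither result exploits a margin condition. Zeng et al. [2024] study linear treatment effects in the same discrete experiment under a floor. Koch et al. [2026] estimate the optimal value in a weak-signal model with known standard errors and bounded local effects. We borrow the capped Poisson sample and conditional averaging from Source [2026]. Our one-parameter cell family is a variant of those in Source [2026] and Zeng et al. [2024].

Margin conditions come from classification [Tsybakov, 2004]. Versions allowing ties are used for inference on the optimal value by Luedtke and van der Laan [2016] and Shi et al. [2020]. The exponent $(1+\alpha)/(2+\alpha)$ is familiar from excess risk and welfare regret [Massart and Nédélec, 2006; Kitagawa and Tetenov, 2018]. Here it governs the error in a scalar value, with an extra logarithmic gain.

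Slow rates under weak overlap are well known for linear functionals [Khan and Tamer, 2010], and Mou et al. [2023] give instance-dependent bounds. The second term of $\eta$ is a modulus of this classical kind [Donoho and Liu, 1991]. The first term records the joint effect of many cells, weak overlap and small gaps.

Unbiased estimation of a smooth approximation, paired with a two-prior lower bound, goes back to Lepski et al. [1999]. It was developed by Cai and Low [2011], Jiao et al. [2015, 2018] and Wu and Yang [2016]. Our weights are a band-limited analogue of the Chebyshev bumps of Valiant and Valiant [2011]. Imitating a logarithmically larger sample is the data-amplification idea of Hao et al. [2018] and Hao and Orlitsky [2019]. Their guarantees carry additive remainders, whereas our rates can reach $1/n$. The thresholding step compares two estimators in the spirit of Lepski [1990]. Complex-analytic comparisons of mixtures also appear in Polyanskiy and Wu [2019].

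## 3 Observational model and monotone classes

Constants $c,C>0$ and comparisons $\asymp$ are universal unless stated otherwise. We write $\|Z\|_q=(E|Z|^q)^{1/q}$ and $u_+=\max(u,0)$. Throughout, $n\ge1$ and $d\ge2$. Since $L\le d$, we have $\rho\ge1/n$.

### 3.1 Observed experiment and loss

We observe $n$ independent copies of $(X,A,Y)\sim P$, with values in $[d]\times\{0,1\}^2$, where $[d]=\{0,\dots,d-1\}$.

**Definition 1 (Observed laws, value and risk).** Let $p_x=P(X=x)$. For occupied cells, meaning $p_x>0$, let
$$\pi_x=P(A=1\mid X=x),\qquad \mu_{ax}=E[Y\mid X=x,A=a],\qquad \tau_x=\mu_{1x}-\mu_{0x}.$$
The set $\mathcal P_d$ consists of all laws with $0<\pi_x<1$ in every occupied cell. For $P\in\mathcal P_d$ and $\mathcal D\subseteq\mathcal P_d$, define
$$\Psi(P)=\sum_{x:p_x>0}p_x\max_a\mu_{ax},\qquad R_n(\mathcal D)=\inf_V\sup_{P\in\mathcal D}E_P\{V-\Psi(P)\}^2,$$
where the infimum is over all estimators.

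Each law in $\mathcal P_d$ satisfies some positive floor. By Source [2026, Proposition 1], it has a potential-outcome completion satisfying consistency and armwise conditional exchangeability, and every such completion has oracle value $\Psi(P)$. All our results therefore also hold for the causal oracle value.

### 3.2 Overlap, gaps and difficulty

**Definition 2 (Monotone classes).** The overlap and gap of an occupied cell are
$$\omega_x=\min(\pi_x,1-\pi_x),\qquad 
\delta_x=\begin{cases}\min(|\tau_x|,1/4),&\tau_x\ne0,\\ 1/4,&\tau_x=0.\end{cases}$$
Write $P'\succeq P$ if the laws of $(\omega_X,\delta_X)$ under $P'$ and $P$ can be coupled so that both coordinates are at least as large under $P'$. A nonempty $\mathcal D\subseteq\mathcal P_d$ is *monotone* if it contains every $P'\in\mathcal P_d$ that satisfies $P'\succeq P$ for some $P\in\mathcal D$.

Consider any collection of constraints $Ef_i(\omega_X,\delta_X)\le c_i$, with each $f_i$ nonincreasing in both arguments. If feasible, it defines a monotone class. In particular, it may restrict the dependence between overlap and gap.

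**Definition 3 (Difficulty of a law).** For $t>0$, put
$$\beta_t(x)=\min(1,t/\omega_x)\,\mathbf 1\{\omega_x\delta_x\le t\},\qquad W(t)=E\beta_t(X),\qquad \overline W(t)=E\min(1,t/\omega_X).$$
Define
$$B=\inf_{t>0}\{\rho/t+W(t)\},\qquad S=\inf_{t>0}\{1/(nt)+\overline W(t)\},\qquad \eta(P)=B+S.$$

Both $B$ and $S$ are at most one. Since $W$ and $\overline W$ are nondecreasing, every $t>0$ satisfies
$$B\ge\min\{\rho/t,W(t)\},\qquad S\ge\min\{1/(nt),\overline W(t)\}.\tag{1}$$
Taking $t=1/2$ and $t=n^{-1/2}$ respectively gives
$$B\ge\min(1,2\rho),\qquad S\ge n^{-1/2}.\tag{2}$$

## 4 Minimax rates and consistency

Let $\mathcal D^\circ$ denote the members of $\mathcal D$ with $\tau_x\ne0$ in every occupied cell.

**Theorem 1 (Matched risk for every monotone class).** *Let $\widehat V$ be the estimator in Algorithm 1, which depends only on the sample and $d$. There are universal constants $0<c\le C$ such that, for every $n\ge1$, $d\ge2$ and monotone $\mathcal D\subseteq\mathcal P_d$,*
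$$c\sup_{P\in\mathcal D}\eta(P)^2\le R_n(\mathcal D^\circ)\le R_n(\mathcal D)\le\sup_{P\in\mathcal D}E_P\{\widehat V-\Psi(P)\}^2\le C\sup_{P\in\mathcal D}\eta(P)^2.$$

Thus $\widehat V$ attains each rate below, and excluding ties changes none of them.

**Corollary 1 (Unknown floor and average overlap).** *Let $0<\epsilon\le1/2$. Each of the classes $\{P:\omega_X\ge\epsilon\text{ a.s.}\}$ and $\{P:E[1/\omega_X]\le1/\epsilon\}$ has*
$$R_n\asymp\min\Big\{1,\frac d{n\epsilon\log(ed)}\Big\}.$$

The first class is the one in Source [2026]. The second allows arbitrarily small propensities.

For $0<h\le1/4$ and $0\le\alpha<\infty$, the margin condition is
$$P(0<|\tau_X|\le s)\le(s/h)^\alpha\qquad(0<s<h).\tag{3}$$
It is a monotone restriction because its left side equals $P(\delta_X\le s)$.

**Corollary 2 (Floor and margin).** *Let $0<\epsilon\le1/2$ and $r=\rho/\epsilon$. The class defined by $\omega_X\ge\epsilon$ and (3) has*
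$$R_n\asymp\min\Big\{1,\ r,\ \frac1{n\epsilon}+h^2\Big(\frac r{h^2}\Big)^{\frac{2+2\alpha}{2+\alpha}}\Big\},$$
*with constants independent of $n,d,\epsilon,h,\alpha$. For fixed $\epsilon$, $h$ and $\alpha>0$, the risk is $O(1/n)$ if and only if $d=O(n^{\alpha/(2+2\alpha)}\log n)$.*

Without a margin condition, risk $O(1/n)$ requires $d$ to be bounded.

**Corollary 3 (Polynomial overlap tails and margin).** *Fix $\gamma>0$ and $0<\epsilon\le1/2$. Consider the class defined by (3) and $P(\omega_X\le u)\le(u/\epsilon)^\gamma$ for all $u>0$. If $\rho\le1$, then*
$$R_n\asymp\begin{cases}\rho^{2\gamma/(1+\gamma)},&\gamma<1,\\[2pt] \rho\,\min\{d,\log(e/\rho)\},&\gamma=1,\\[2pt] n^{-1}+\rho^{2(1+\alpha)/(2+\alpha+\alpha/\gamma)},&\gamma>1,\end{cases}$$
*with constants depending only on $\gamma,\epsilon,\alpha,h$.*

Consistency, unlike the rate, is decided by overlap alone.

**Theorem 2 (Consistency criterion).** *Let $d_n\ge2$, let $\mathcal D_n\subseteq\mathcal P_{d_n}$ be monotone, and put $\rho_n=d_n/[n\log(ed_n)]$. Then $R_n(\mathcal D_n)\to0$ if and only if*
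$$\sup_{P\in\mathcal D_n}P(\omega_X\le K\rho_n)\to0\quad\text{for every fixed }K>0.$$

For floor classes this reduces to $\rho_n/\epsilon_n\to0$, the criterion in Source [2026, Theorem 2].

## 5 An attaining estimator

Define the kernel
$$k(z)=k_0\Big\{\frac{\sin(z/8)}{z/8}\Big\}^8,\qquad k_0=\frac{315}{1208\pi},$$
which integrates to one over $\mathbb R$. For integers $\ell\ge1$, $N\ge0$ and $j\in\mathbb Z$, define the signed weights
$$\widehat w^\ell_j(N)=\sum_{i=0}^N\frac{k^{(2i)}(j)}{(2i)!}\,\ell^i\,\frac{N!}{(N-i)!}.$$
If $N$ is Poisson with mean $\lambda$, their expectations form a probability distribution on $\mathbb Z$ concentrated near $\pm\sqrt{\ell\lambda}$. Thus $j^2$ plays the role of a count from an $\ell$ times larger sample.

**Algorithm 1 (Signed-rule estimator).** Put $m=n/16$ and $\ell_*=\lceil L/224\rceil$. Form four disjoint blocks of $\lfloor n/4\rfloor$ observations, indexed by $b=0,1,2,3$. For integers $0\le M_b\le n/4$, retain the first $M_b$ observations of block $b$. Let $N^b_{ay,x}$ count the retained records equal to $(x,a,y)$. Put $N^b_{a,x}=\sum_yN^b_{ay,x}$ and $N^b_x=\sum_aN^b_{a,x}$.

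1. *Signed rule.* For $\mathbf j\in\mathbb Z^4$, let $\chi(\mathbf j)=\mathbf 1\{|j_{00}j_{11}|>|j_{01}j_{10}|\}$. For $\ell\in\{1,\ell_*\}$, set
$$\widehat g^\ell_x=\sum_{\mathbf j\in\mathbb Z^4}\chi(\mathbf j)\prod_{a,y}\widehat w^\ell_{j_{ay}}(N^1_{ay,x}).$$

2. *Outcome means.* With $0/0=0$, set
$$\widehat\mu^\ell_{ax}=\Big\{1-\frac{\widehat w^\ell_0(N^2_{a,x})}{k_0}\Big\}\frac{N^2_{a1,x}}{N^2_{a,x}}.$$

3. *Cell values and corrections.* Set
$$Q^\ell_x=(1-\widehat g^\ell_x)\widehat\mu^\ell_{0x}+\widehat g^\ell_x\widehat\mu^\ell_{1x},\qquad T^\ell_x=\frac{N^3_x}mQ^\ell_x,\qquad \Delta_x=T^{\ell_*}_x-T^1_x.$$

4. *Noisy cells.* Set
$$\widehat v_x=\frac{1+N^0_x}{m\sqrt{1+\min_aN^0_{a,x}}},\qquad\widehat\sigma^2=\sum_x\widehat v_x^2,\qquad \mathcal H=\{x:\widehat v_x>d^{-3/4}\widehat\sigma\}.$$

5. *Combination.* With $\theta=d^{1/8}\widehat\sigma$ and $\operatorname{soft}_\theta(u)=\operatorname{sign}(u)(|u|-\theta)_+$, set
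$$\widetilde V_M=\sum_xT^1_x+\sum_{x\notin\mathcal H}\Delta_x+\operatorname{soft}_\theta\Big(\sum_{x\in\mathcal H}\Delta_x\Big).$$

6. *Averaging.* With $\Pi$ denoting projection onto $[0,1]$, return
$$\widehat V=\sum_{0\le M_0,\dots,M_3\le n/4}\Big(\prod_{b=0}^3\frac{e^{-m}m^{M_b}}{M_b!}\Big)\Pi(\widetilde V_M).$$

The statistic $T^1_x$ has small variance, while $T^{\ell_*}_x$ has small bias. Step 5 applies the full correction on cells whose noise is negligible. On the other cells it applies the correction only when its total is large. The final average runs over four sample sizes, so it has polynomially many terms.

**Theorem 3 (Risk at every law and computation).** *For all $n\ge1$, $d\ge2$ and $P\in\mathcal P_d$,*
$$E_P\{\widehat V-\Psi(P)\}^2\le C\,\eta(P)^2.$$
*Any statistic within $n^{-1/2}$ of $\widehat V$ satisfies this bound with a larger universal constant. Such a statistic can be computed deterministically in a number of bit operations polynomial in $n$ and $d$.*

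## 6 Discussion and open questions

The formula for $B$ shows that overlap and margin interact through the product $\omega_x\delta_x$. A cell with $\omega_x\delta_x>t$ contributes at most order $1/(nLt)$ to the bias, whatever its mass. The remaining cells contribute at most order $W(t)$ in total. Theorem 1 says that optimizing this split, and adding the classical term $S$, gives the correct order in every monotone class.

### 6.1 Limitations and future work

The constants are not optimized, the running time is a polynomial of high degree, and we do not identify a leading constant. The estimator uses $d$. Because gaps are capped, the margin restrictions covered here concern effects smaller than $1/4$.

Classes that fix the propensities, constrain the cell masses or impose small outcome variances are generally not monotone. Theorem 3 still applies to them, but faster rates may be possible. Adaptive confidence intervals are a separate question that we do not address.

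# Appendices

## A Kernel weights and cellwise bounds

The kernel $k$ is even and entire, is nonnegative on $\mathbb R$, and satisfies
$$|k(\zeta)|\le Ce^{|\operatorname{Im}\zeta|}(1+|\zeta|)^{-8}\qquad(\zeta\in\mathbb C).\tag{4}$$
Its Fourier transform $\mathcal Fk(\vartheta)=\int k(u)e^{-i\vartheta u}du$ is a positive multiple of the eightfold convolution of $\mathbf 1_{[-1/8,1/8]}$. It is therefore continuous, nonnegative and supported on $[-1,1]$, and it equals one at zero. Poisson summation gives
$$\sum_{j\in\mathbb Z}k(j+\zeta)=1\tag{5}$$
for real $\zeta$. By (4) the series converges locally uniformly, so (5) holds on $\mathbb C$.

For $N\sim\operatorname{Poi}(\lambda)$, uniformly in $\lambda\ge0$,
$$E|\sqrt N-\sqrt\lambda|^{q}\le C_q\quad(q\in\mathbb N),\qquad E\Big(\frac{1+N}{1+\lambda}\Big)^q\le C_q\quad(q\in\mathbb Z).\tag{6}$$
The positive moments follow from the usual Poisson moment bounds, separating $\lambda<1$ from $\lambda\ge1$. The negative moments follow from $E[N!/(N+q)!]\le\min(1,\lambda^{-q})$ for $q\ge1$.

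**Lemma 1 (Signed weights).** *Let $w^\ell_j(\lambda)=\frac12\{k(j+\sqrt{\ell\lambda})+k(j-\sqrt{\ell\lambda})\}$. For $\lambda\ge0$ these numbers form a probability distribution, and $E\widehat w^\ell_j(N)=w^\ell_j(\lambda)$ when $N\sim\operatorname{Poi}(\lambda)$. For every integer $N\ge0$, we have $\sum_j\widehat w^\ell_j(N)=1$. Moreover,*
$$w^\ell_j(\lambda)\le\frac C{(1+\big||j|-\sqrt{\ell\lambda}\big|)^8},\qquad|\widehat w^\ell_j(N)|\le\frac{Ce^{2\ell}}{(1+\big||j|-\sqrt{\ell N}\big|)^8}.$$

*Proof.* The claims about $w_j^\ell$ follow from (4) and (5). The function $w^\ell_j(z)=\sum_ik^{(2i)}(j)(\ell z)^i/(2i)!$ is entire, and $\widehat w^\ell_j(N)/N!$ is the coefficient of $z^N$ in $e^zw^\ell_j(z)$. This proves unbiasedness. Summing over $j$ and using (5) proves $\sum_j\widehat w_j^\ell(N)=1$.

For $N=0$, the last bound follows from $\widehat w^\ell_j(0)=k(j)$. For $N\ge1$, Cauchy's formula on $|z|=N$ gives
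$$|\widehat w^\ell_j(N)|\le C\sqrt N\int_{-\pi}^\pi e^{-2N\vartheta^2/\pi^2}\,|w^\ell_j(Ne^{i\vartheta})|\,d\vartheta.$$
Here we used $N!e^NN^{-N}\le C\sqrt N$ and $1-\cos\vartheta\ge2\vartheta^2/\pi^2$. The point $\sqrt{\ell N}e^{i\vartheta/2}$ lies within $u=\sqrt{\ell N}|\vartheta|/2$ of $\sqrt{\ell N}$. By (4) and $(1+u)^8\le Ce^u$,
$$|w^\ell_j(Ne^{i\vartheta})|\le Ce^{2u}\big(1+\big||j|-\sqrt{\ell N}\big|\big)^{-8}.$$
Substitute $s=\sqrt N\vartheta$. The proof ends with $\int_{\mathbb R}e^{-2s^2/\pi^2+\sqrt\ell|s|}ds\le Ce^{\pi^2\ell/8}\le Ce^{2\ell}$. ∎

For the rest of this appendix, we work in the *Poisson experiment*. Each block is an infinite independent sample, and the $M_b$ are independent $\operatorname{Poi}(m)$ variables. The counts $N^b_{ay,x}$ are then independent Poisson variables. Put
$$\lambda_x=mp_x\omega_x,\qquad v_x=\frac{1+mp_x}{m\sqrt{1+\lambda_x}},\qquad\mu^*_x=\max_a\mu_{ax},\qquad g^*_x=\mathbf 1\{\tau_x>0\}.$$
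In a null cell, $T_x^\ell=0$ almost surely, and we set $\lambda_x=\mu_x^*=\beta_t(x)=0$.

**Lemma 2 (Accuracy of the signed rule).** *In an occupied cell, $E\widehat g^\ell_x\in[0,1]$ and*
$$|E\widehat g^\ell_x-g^*_x|\le\frac C{(1+\ell\lambda_x\tau_x^2)^2},\qquad\|\widehat g^\ell_x-g^*_x\|_4\le\frac{Ce^{12\ell}}{(1+\ell\lambda_x\tau_x^2)^2}.$$

*Proof.* 1. *Distance to a wrong decision.* Drop the index $x$. Let $z_{ay}=(\ell\,EN^1_{ay})^{1/2}$ and $z_a=(z_{a0},z_{a1})$, so that $|z_a|\ge\sqrt{\ell\lambda}$. Then
$$z_{00}z_{11}-z_{01}z_{10}=|z_0||z_1|(u-u'),\qquad u=\sqrt{\mu_1(1-\mu_0)},\quad u'=\sqrt{\mu_0(1-\mu_1)}.$$
We have $u^2-u'^2=\tau$ and $u+u'\le1$. For $\tau\ne0$, this determinant therefore has the sign of $\tau$ and modulus at least $|z_0||z_1||\tau|$.

Put $D_{ay}=\big||j_{ay}|-z_{ay}\big|$ and $D=\sum_{a,y} D_{ay}$. Replacing each $z_{ay}$ by $|j_{ay}|$ changes the determinant by at most $D(|z_0|+|z_1|)+D^2$. If $D\le|\tau|\sqrt{\ell\lambda}/3$, the change is at most $\frac79|z_0||z_1||\tau|$, and so $\chi(\mathbf j)=g^*$. Consequently,
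$$|\chi(\mathbf j)-g^*|\le\frac C{(1+\ell\lambda\tau^2)^2}\prod_{a,y}(1+D_{ay})^4.\tag{7}$$
This bound is trivial when $\tau=0$.

2. *Summation.* Fix a coordinate, with count $N$, and write $z=z_{ay}$ and $D_j=\big||j|-z\big|$. Lemma 1 gives $\sum_jE[\widehat w_j^\ell(N)](1+D_j)^4\le C$ and
$$\sum_j|\widehat w^\ell_j(N)|(1+D_j)^4\le Ce^{2\ell}\big(1+|\sqrt{\ell N}-z|\big)^4.$$
By (6), the right side has $L^4$ norm at most $C\ell^2e^{2\ell}\le Ce^{3\ell}$. Since the weights sum to one,
$$\widehat g^\ell-g^*=\sum_{\mathbf j}\{\chi(\mathbf j)-g^*\}\prod_{a,y}\widehat w^\ell_{j_{ay}}(N^1_{ay}).$$
Both bounds now follow from (7) and independence of the four counts. Finally, $E\widehat g^\ell$ is an average of $\chi$ under a probability distribution, so it lies in $[0,1]$. ∎

**Lemma 3 (Cellwise noise and bias).** *For every cell, every $t>0$ and $\ell\in\{1,\ell_*\}$,*
$$\operatorname{Var}(T^1_x)\le C(p_x/m+v_x^2),\qquad\|\Delta_x\|_4\le Cd^{1/16}v_x,\tag{8}$$
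$$|ET^\ell_x-p_x\mu^*_x|\le Cp_x\beta_t(x)+C\min\Big\{\frac1{\ell mt},\frac1{(mt)^2v_x}\Big\}.\tag{9}$$

*Proof.* Null cells are immediate. Fix an occupied cell and drop $x$.

1. *Outcome means.* The factor in braces in $\widehat\mu_a^\ell$ vanishes when $N_a^2=0$. Conditioning on $N^2_a$ therefore gives $E\widehat\mu^\ell_a=\mu_a\{1-w^\ell_0(EN_a^2)/k_0\}$. Since $EN_a^2\ge\lambda$, Lemma 1 yields
$$|E\widehat\mu^\ell_a-\mu_a|\le C(1+\ell\lambda)^{-2}.$$
Given $N^2_a=N$, the binomial fourth moment and Lemma 1 bound the $L^4$ norm of $\widehat\mu^\ell_a-\mu_a$ by $Ce^{2\ell}(1+N)^{-1/2}$. By (6), $\|\widehat\mu^\ell_a-\mu_a\|_4\le Ce^{2\ell}(1+\lambda)^{-1/2}$.

2. *Noise.* We have
$$Q^\ell-\mu^*=(1-\widehat g^\ell)(\widehat\mu^\ell_0-\mu_0)+\widehat g^\ell(\widehat\mu^\ell_1-\mu_1)+\tau(\widehat g^\ell-g^*).\tag{10}$$
Independence of the blocks, Lemma 2 and $\tau^2/(1+\lambda\tau^2)\le1/(1+\lambda)$ give
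$$\|Q^\ell-\mu^*\|_4\le Ce^{14\ell}(1+\lambda)^{-1/2}.$$
The block-3 cell count is independent of $Q^\ell$. It has mean and variance $mp$, and $L^4$ norm at most $C(1+mp)$. Since $e^{14\ell_*}\le Cd^{1/16}$, this proves (8).

3. *Bias.* Take expectations in (10) and use $E\widehat g^\ell\in[0,1]$. The bias of $T^\ell$ is at most $C\{f(1)+f(|\tau|)\}$, where
$$f(s)=ps(1+\ell\lambda s^2)^{-2}.$$
As $f(0)=0$, it suffices to bound $f(s)$ for $\delta\le s\le1$. If $\omega s\le t$, then $f(s)\le ps\le p\beta_t$. If $\omega s>t$, then
$$f(s)\le\frac1{\ell m\omega s}\le\frac1{\ell mt},\qquad f(s)\le\frac p{\lambda^{3/2}s^2}.$$
In this case $t<1$. Using $v\le p\lambda^{-1/2}+1/m$, we obtain
$$vf(s)\le(m\omega s)^{-2}+(m^2t)^{-1}\le2(mt)^{-2}.$$
This proves (9). ∎

## B Lattice priors

Let $\psi_j=(-1)^jk(j)$. Let $\nu_0$ put mass $2k(j)$ on each even integer $j$, and let $\nu_1$ do the same on the odd integers. Thus $\nu_0-\nu_1=2\psi$.

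**Lemma 4 (Parity priors).** *The measures $\nu_0,\nu_1$ are probability measures with finite fourth moments, and*
$$\sum_j\psi_j=\sum_j\psi_jj^2=0,\qquad\sum_j\psi_j(j+\tfrac12)_+<0.$$
*For all $u\in\mathbb R$ and $v>0$, the two mixtures of $\operatorname{Poi}\{(u+vJ)^2\}$, with $J\sim\nu_0$ and $J\sim\nu_1$, have total variation distance at most $Ce^{-1/(2v^2)}$.*

*Proof.* 1. *Moments.* Finiteness follows from (4). Poisson summation gives
$$\Phi(\vartheta):=\sum_j\psi_j\cos(j\vartheta)=\mathcal Fk(\pi-|\vartheta|)\qquad(|\vartheta|\le\pi).$$
This function is continuous and nonnegative, vanishes near zero, and is not identically zero. Its value and second derivative at zero give the two identities. Together with (5), the first shows that each $\nu_\iota$ has mass one.

Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\vartheta}{1-\cos\vartheta}d\vartheta$ gives
$$\sum_j\psi_j|j|=-\frac1{2\pi}\int_{-\pi}^\pi\frac{\Phi(\vartheta)}{1-\cos\vartheta}\,d\vartheta<-\frac1{4\pi}\int_{-\pi}^\pi\Phi=-\frac{\psi_0}2.$$
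By symmetry and $\sum_j\psi_j=0$, we have $\sum_j\psi_j(j+\frac12)_+=\frac12\sum_j\psi_j|j|+\frac14\psi_0$, which is negative.

2. *Total variation.* For $\varphi:\{0,1,\dots\}\to[-1,1]$, define the entire function
$$f(\zeta)=e^{-(u+v\zeta)^2}\sum_{N\ge0}\varphi(N)\frac{(u+v\zeta)^{2N}}{N!}.$$
It satisfies $|f(\zeta)|\le\exp\{2v^2(\operatorname{Im}\zeta)^2\}$. The residue of $\pi k(\zeta)f(\zeta)/\sin(\pi\zeta)$ at the integer $j$ is $\psi_jf(j)$.

Integrate over rectangles with horizontal sides $\operatorname{Im}\zeta=\pm R$, where $R\ge1$, and vertical sides at half-integers tending to $\pm\infty$. By (4), the vertical contributions vanish in the limit, and
$$\Big|\sum_j\psi_jf(j)\Big|\le Ce^{(1-\pi)R+2v^2R^2}\le Ce^{-2R+2v^2R^2}.$$
Choose $R=1/(2v^2)$ and take the supremum over $\varphi$. If this $R$ is below one, the claimed bound is trivial. ∎

**Definition 4 (Cell family).** For $b>0$, $0<\omega\le1/2$ and $z\in\mathbb R$, the cell $\mathsf C(b,\omega,z)$ has unnormalized masses $q_{ay}$ given by
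$$q_{11}=b\omega z^2,\qquad q_{10}=b\omega,\qquad q_{00}=q_{01}=\tfrac b2(1-\omega+\omega z^2).$$

Its total mass is $b(1+2\omega z^2)$. Its propensity $\omega(1+z^2)/(1+2\omega z^2)$ lies in $[\omega,1/2]$. Its control mean is $1/2$, and its effect is
$$\tau(z)=\frac{z^2-1}{2(z^2+1)}.$$
Its mass times the positive part of its effect equals $b\phi_\omega(z)$, where $\phi_\omega(z)=(1+2\omega z^2)\tau(z)_+$.

**Lemma 5 (Separation with a prescribed gap).** *There are universal constants $s_0\ge2$ and $s_1\in\{2^{-1},2^{-2},\dots\}$ with the following property. Put*
$$z_0(j)=s_0j,\qquad s_i=2^{1-i}s_1,\qquad z_i(j)=1+s_i(j+\tfrac12)\quad(i\ge1).$$
*Let $i\ge0$ and $0<\omega\le1/2$. If $i=0$, suppose that $\omega\le1/8$ or $\omega=1/2$. Then, for every $j\in\mathbb Z$,*
$$|\tau(z_i(j))|\ge\min(\tfrac14,\tfrac{s_i}8),\qquad z_i(j)^2\le5+2s_i^2j^2,\qquad0\le\phi_\omega(z_i(j))\le Cs_i(1+j^2).$$
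*Moreover, $\big|\sum_j\psi_j\phi_\omega(z_i(j))\big|\ge cs_i$.*

*Proof.* 1. *Gaps.* Treating $|z|\le2$ and $|z|\ge2$ separately gives $|\tau(z)|\ge\frac14\min\{1,\big||z|-1\big|\}$. For $i=0$, the distance from $z_i(j)$ to $\pm1$ is at least one. For $i\ge1$, it is at least $s_i/2$, because $2/s_i$ is an integer. This proves the first bound. The second is immediate.

2. *The case $i\ge1$.* Uniformly in $\omega$ and real $u$,
$$\big|\phi_\omega(1+u)-\tfrac12(1+2\omega)u_+\big|\le Cu^2.$$
On $[-1,0]$ both terms vanish, and on $[0,1]$ this is Taylor's formula. For $|u|>1$, use $\phi_\omega(z)\le(1+z^2)/2$. Substituting $u=s_i(j+\frac12)$ gives the third bound and
$$\sum_j\psi_j\phi_\omega(z_i(j))=\tfrac12(1+2\omega)s_i\sum_j\psi_j(j+\tfrac12)_++O(s_i^2).$$
Lemma 4 gives the separation once $s_1$ is small enough.

3. *The case $i=0$.* The third bound follows from $\phi_\omega(z)\le(1+z^2)/2$. We have $\phi_\omega(0)=0$ and
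$$\phi_\omega(z)=\tfrac12(1-4\omega)+\omega z^2-\frac{1-2\omega}{1+z^2}\qquad(|z|\ge1).$$
The moment identities in Lemma 4 give
$$\sum_j\psi_j\phi_\omega(s_0j)=-\tfrac12(1-4\omega)k_0-(1-2\omega)\sum_{j\ne0}\frac{\psi_j}{1+s_0^2j^2}.$$
Since $|1-4\omega|\ge1/2$, the modulus is at least $k_0/4-s_0^{-2}$. Choose $s_0\ge2$ with $s_0^{-2}\le k_0/8$. ∎

## C Statistical lower bound

The converse holds separately for each reference law, so no further structure of the class is needed.

**Theorem 4 (Lower bound above a given law).** *For $n\ge1$, $d\ge2$ and $P\in\mathcal P_d$, let $\mathcal U(P)$ be the set of $P'\in\mathcal P_d$ with $P'\succeq P$ and no tied occupied cell. Then*
$$R_n(\mathcal U(P))\ge c\,\eta(P)^2.$$

A two-point comparison yields $S$. To obtain $B$, we group the difficult cells of $P$ by overlap and divide their mass among $d-1$ new cells from Definition 4. Each group uses its own lattice spacing. Since these spacings decrease geometrically, one application of Markov's inequality controls the random masses of all the groups.

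## D Proofs of the main results

### Proof of Theorem 1

For $P\in\mathcal D$, monotonicity gives $\mathcal U(P)\subseteq\mathcal D^\circ$. Theorem 4 therefore proves the first inequality. The next two hold by definition, and the last is Theorem 3. ∎

### Proof of Theorem 2

Since $\beta_t(x)\ge\mathbf 1\{\omega_x\le t\}$, (1) gives $B\ge\min\{1/K,P(\omega_X\le K\rho_n)\}$. In the other direction, take $t=\sqrt K\rho_n$ in both infima and use $1/n\le\rho_n$. This gives
$$\max(B,S)\le2K^{-1/2}+P(\omega_X\le K\rho_n).$$
Apply Theorem 1, letting $n\to\infty$ and then $K\to\infty$. ∎

### Proofs of Corollaries 1–3

Suppose a law has a cell of mass $w$, overlap $\omega$ and gap at most $s$, where $s\le1$. Taking $t=\omega s$ in (1) gives
$$B\ge\min\{\rho/(\omega s),\,ws\}.\tag{11}$$
Unless stated otherwise, leftover mass below goes to one cell with overlap $1/2$ and gap $1/4$. By Theorem 1, it suffices to evaluate $\sup\eta$.

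1. *Corollary 1.* Put $r=\rho/\epsilon$. In both classes, $W(t)\le\overline W(t)\le t/\epsilon$, so $\max(B,S)\le\min(1,2\sqrt r)$. A single cell with overlap $\epsilon$ and gap $s=\min(1/4,\sqrt r)$ has $B\ge s$ by (11).

2. *Corollary 2.* If $r\ge h^2$, the displayed rate equals $\min(1,r)$. The law in step 1 then satisfies (3), so step 1 applies.

If $r<h^2$, the third entry of the minimum is at most $2r$, so it determines the order. Put $s=h(r/h^2)^{1/(2+\alpha)}$ and $w=(s/h)^\alpha$. Then $ws^2=r$. At $t=\epsilon s$, we have $\beta_t(x)\le s\mathbf 1\{\delta_x\le s\}$, and so $B\le2ws$. Also $S\le2(n\epsilon)^{-1/2}$.

For the reverse bounds, use two cells of overlap $\epsilon$, with masses $w,1-w$ and gaps $s,1/4$. Then $B\ge ws$ and $S\ge(n\epsilon)^{-1/2}$. This proves the rate. With the other parameters fixed and $\alpha>0$, the rate is $O(1/n)$ exactly when $d/L=O(n^{\alpha/(2+2\alpha)})$. This is equivalent to the stated condition.

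3. *Corollary 3, $\gamma<1$.* In steps 3–5, constants may depend on $\gamma,\epsilon,\alpha,h$. We have
$$\overline W(t)=\int_0^1P(\omega_X<t/u)\,du\le Ct^\gamma,$$
so $\eta\le C\rho^{\gamma/(1+\gamma)}$. For the converse, use a cell with mass $w=\rho^{\gamma/(1+\gamma)}$, overlap $w^{1/\gamma}/2$ and gap $1/4$. Apply (11) with $s=1$.

4. *Corollary 3, $\gamma>1$.* Any event $G$ satisfies
$$E[\omega_X^{-1}\mathbf 1_G]\le\int_0^\infty\min\{P(G),Cu^{-\gamma}\}\,du\le CP(G)^{1-1/\gamma}.$$
In particular, $S\asymp n^{-1/2}$. Put $s=\rho^{1/(2+\alpha+\alpha/\gamma)}$ and $t=s^{1+\alpha/\gamma}$. If $\omega_X\delta_X\le t$, then $\omega_X\le s^{\alpha/\gamma}$ or $\delta_X\le s$. This has probability at most $Cs^\alpha$. Hence $W(t)\le Cts^{\alpha(1-1/\gamma)}=Cs^{1+\alpha}$, and $B\le Cs^{1+\alpha}$. A cell of mass $s^\alpha$, overlap $s^{\alpha/\gamma}/2$ and gap $s/4$ gives $B\ge s^{1+\alpha}$ by (11).

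5. *Corollary 3, $\gamma=1$.* The integral in step 3 gives $\overline W(t)\le Ct\log(e/t)$ for $t\le1$. The tail bound also gives $p_x\le\omega_x/\epsilon$, so $\overline W(t)\le Ctd$. Use $t=\{\rho/\log(e/\rho)\}^{1/2}$ and $t=(\rho/d)^{1/2}$ respectively to obtain the upper bound.

For the converse, put
$$K=\min\Big\{d-1,\ 1+\Big\lfloor\frac{\log_2(1/\rho)}{2(1+\alpha)}\Big\rfloor\Big\},\qquad t=\tfrac12\sqrt{\rho/K}.$$
For $i=1,\dots,K$, give cell $i$ mass and overlap $2^{i-1}t$, and gap $2^{-K-1}$. The total mass of these cells is below $2^Kt\le2^{-(K-1)\alpha}$. The law is therefore well defined, satisfies (3), and has $P(\omega_X\le u)\le2u$. Also $W(t)\ge Kt$, so (1) gives $B\ge\frac12\sqrt{\rho K}$. Finally, $K\asymp\min\{d,\log(e/\rho)\}$. ∎

### Proof of Theorem 3

The risk is at most one, so for the risk bound we may assume $B<1$. Then $\rho\le B$ by (2). Steps 1–4 take place in the Poisson experiment.

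1. *Total noise scale.* Put $\sigma^2=\sum_xv_x^2$. For $t>0$, bound $p_x^2/(1+\lambda_x)$ by $p_x^2$ when $\omega_x\le t$, and by $p_x/(m\omega_x)$ otherwise. This gives
$$\sum_x\frac{p_x^2}{1+\lambda_x}\le\overline W(t)^2+\frac{\overline W(t)}{mt}\le C\Big\{\overline W(t)+\frac1{nt}\Big\}^2.$$
Minimize over $t$. Since $L^2\le Cd$, we also have $d/m^2\le C\rho^2$. Hence $\sigma^2\le CS^2+2d/m^2\le C\eta^2$.

2. *Pilot moments.* The ratio $(1+\min_aN^0_{a,x})/(1+\lambda_x)$ lies between the two ratios $(1+N^0_{a,x})/(1+EN^0_{a,x})$. By (6) and Hölder's inequality,
$$\|\widehat v_x/v_x\|_4+\|v_x/\widehat v_x\|_4\le C.$$
Minkowski's inequality gives $\|\widehat\sigma^2\|_2\le C\sigma^2$. Cauchy–Schwarz gives $\sigma^4\le\widehat\sigma^2\sum_xv_x^4/\widehat v_x^2$, and therefore $E\widehat\sigma^{-2}\le C\sigma^{-2}$.

3. *Error decomposition.* Let
$$H=\sum_{x\in\mathcal H}E\Delta_x,\qquad\xi=\sum_{x\in\mathcal H}(\Delta_x-E\Delta_x).$$
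Then
$$
\begin{aligned}
\widetilde V_M-\Psi(P)={}&\sum_x(T^1_x-ET^1_x)+\sum_x(ET^{\ell_*}_x-p_x\mu_x^*)\\
&+\sum_{x\notin\mathcal H}(\Delta_x-E\Delta_x)+\{\operatorname{soft}_\theta(H+\xi)-H\}.
\end{aligned}
$$
By (8), the first term has second moment at most $C(1/n+\sigma^2)$. By (9), the second term has modulus at most $C\{W(t)+\rho/t\}$ for every $t$, and hence at most $CB$.

The $\Delta_x$ are independent across cells and independent of block 0. Outside $\mathcal H$, we have $v_x\le d^{-3/4}\widehat\sigma\,v_x/\widehat v_x$. The third term thus has second moment at most
$$Cd^{1/8}d^{-3/2}\sum_xE\big[\widehat\sigma^2(v_x/\widehat v_x)^2\big]\le C\sigma^2.$$

4. *The thresholded term.* If $|\xi|\le\theta$, then $\operatorname{soft}_\theta(H+\xi)$ lies between $0$ and $H$, and within $2\theta$ of $H$. Soft thresholding is 1-Lipschitz, so in general
$$|\operatorname{soft}_\theta(H+\xi)-H|\le\min(|H|,2\theta)+(|\xi|-\theta)_+.$$
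Conditionally on block 0, independence and (8) bound the fourth moment of $\xi$ by $Cd^{1/4}\sigma^4$. Hence
$$E(|\xi|-\theta)_+^2\le E[\xi^4/\theta^2]\le C\sigma^4E\widehat\sigma^{-2}\le C\sigma^2.$$

Next apply (9) at both values of $\ell$, using the second entry of its minimum. By the definition of $\mathcal H$,
$$|H|\le CW(t)+\frac C{(mt)^2}\sum_{x\in\mathcal H}\frac1{v_x}\le CW(t)+\frac{Cd^{3/4}}{(mt)^2\widehat\sigma}\sum_x\frac{\widehat v_x}{v_x}.$$
Now use $\min(u+u',2\theta)\le u+\sqrt{2\theta u'}$ for $u,u'\ge0$. The factor $\widehat\sigma$ cancels, leaving
$$E\min(|H|,2\theta)^2\le CW(t)^2+\frac{Cd^{15/8}}{(mt)^2}\le C\{W(t)+\rho/t\}^2.$$
The last step uses $L^2\le Cd^{1/8}$. Minimizing over $t$, and collecting steps 1–4 with (2), gives $E\{\widetilde V_M-\Psi(P)\}^2\le C\eta^2$.

5. *Fixed sample.* The estimator $\widehat V$ is the conditional expectation of $\Pi(\widetilde V_M)\mathbf 1\{\max_bM_b\le n/4\}$ given the $n$ observations. A Chernoff bound gives $\Pr(M_b>4m)\le e^{-2m}$. Jensen's inequality and contraction by $\Pi$ yield
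$$E\{\widehat V-\Psi(P)\}^2\le C\eta^2+4e^{-n/8}\le C\eta^2,$$
because $\eta^2\ge1/n$. For the same reason, a perturbation of size $n^{-1/2}$ changes only the constant.

6. *Computation.* The average has at most $(n+1)^4$ terms. In each term, $\mathcal H$ is found exactly through the rational comparisons $d^3\widehat v_x^4>\widehat\sigma^4$. By Lemma 1, restricting the sum for $\widehat g^\ell_x$ to $|j_{ay}|\le\sqrt{\ell n}+J$ changes it by at most $Ce^{8\ell}J^{-7}$.

Once $\mathcal H$ is fixed, $\Pi(\widetilde V_M)$ is Lipschitz in the quantities $\widehat g^\ell_x$, $\widehat\mu^\ell_{ax}$ and $\theta$. On their ranges, the Lipschitz constant is polynomial in $n$ and $d$. It therefore suffices to take $J$ polynomially large, and to compute the weights, $\theta$ and the Poisson probabilities to polynomially many bits.

The Taylor coefficients of $k/k_0$ are rational. The $i$th has modulus at most $1/i!$, because $\mathcal Fk$ is nonnegative and supported on $[-1,1]$. Truncating this series gives each required $k^{(2i)}(j)$ to $b$ bits in time polynomial in $i$, $|j|$ and $b$. The other factors in $\widehat w_j^\ell(N)$ are rationals of polynomial bit length. This proves the computational claim. ∎

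### Proof of Theorem 4

Write $R=R_n(\mathcal U(P))$.

1. *The term $S$.* Put $t=2/(nS)$. The definition of $S$ gives $\overline W(t)\ge S/2=1/(nt)$. We may therefore choose $0\le f_x\le\min(1,t/\omega_x)$ with $Ef_X=1/(nt)$.

Consider two laws with the cell masses of $P$, propensities $\omega_x$ and control means zero. Give them treated means $1/2$ and $1/2+f_x/8$ respectively. Both lie in $\mathcal U(P)$, and their values differ by $S/16$. The chi-square divergence of the second from the first is
$$\frac{E[\omega_Xf_X^2]}{16}\le\frac{t\,Ef_X}{16}=\frac1{16n}.$$
Their $n$-fold products have total variation distance at most $\frac12(e^{1/16}-1)^{1/2}<\frac12$. Le Cam's two-point argument gives $R\ge cS^2$.

A universal $d_0$ is chosen in step 4. If $d<d_0$, then $\rho\le d_0/n$ and $W\le\overline W$ imply $B\le d_0S$, which finishes the proof. It remains to show $R\ge cB^2$ for $d\ge d_0$.

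2. *Grouping by overlap.* Reset $t=2\rho/B$, so that $W(t)\ge B/2=\rho/t$. With $s_i$ as in Lemma 5, put $t_1=8t/s_1$.

Consider the occupied cells with $\omega_x\delta_x\le t$. Place such a cell in group 0 if $\omega_x\le t_1$, and in group $i\ge1$ if $2^{i-1}t_1<\omega_x\le2^it_1$. Let $P_i$ be the mass of group $i$. At most $d$ groups are nonempty, and sums below run over these groups. Define
$$\bar\omega_0=\begin{cases}t_1,&t_1\le1/8,\\1/2,&t_1>1/8,\end{cases}\qquad\bar\omega_i=\min(1/2,2^it_1)\quad(i\ge1).$$
Since $2^{i-1}t_1=8t/s_i$ for $i\ge1$, every cell $x$ in a group $i\ge0$ satisfies
$$\omega_x\le\bar\omega_i,\qquad\delta_x\le\min(1/4,s_i/8),\qquad\beta_t(x)\le s_i,\qquad\bar\omega_is_i\le C_0t,\tag{12}$$
with $C_0$ universal. Put $u=1/(nLt)$. Then $\sum_iP_is_i\ge W(t)\ge\rho/t=du$.

3. *New cells.* Choose $\vartheta\in(0,1]$ with $\vartheta\sum_iP_is_i=du$. Cut the mass $\vartheta P_i$ into $\lceil\vartheta P_is_i/u\rceil$ equal pieces. Assign the score $bs_i$ to a piece of mass $b$ from group $i$. Each score is at most $u$, the scores sum to $du$, and there are between $d$ and $2d$ pieces.

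Keep the $d-1$ pieces with the largest scores. Denote their masses by $b_l$ and their groups by $i(l)$, for $l=1,\dots,d-1$. Their total score satisfies
$$U:=\sum_lb_ls_{i(l)}\ge\frac{d-1}{2d}\,du\ge\frac{du}4=\frac B8.$$

Let $\kappa>0$ be a small universal constant, fixed in steps 5 and 6. Given integers $J_1,\dots,J_{d-1}$, let cell $l$ be
$$\mathsf C\big(\kappa b_l,\ \bar\omega_{i(l)},\ z_{i(l)}(J_l)\big).$$
Give cell 0 unnormalized mass one, propensity $1/2$, control mean $1/2$ and treated mean zero. Let $Z\ge1$ be the total mass, and let $P_J$ be the normalized law. Then
$$\Psi(P_J)=\frac12+\frac FZ,\qquad F=\kappa\sum_lb_l\,\phi_{\bar\omega_{i(l)}}\big(z_{i(l)}(J_l)\big).$$

4. *Two priors.* Under each of two priors, the $J_l$ are independent. For each $l$, assign $\nu_0$ to one prior and $\nu_1$ to the other, so that prior 1 gives the $l$th summand of $F$ the larger mean. Let $F_\iota$ be the mean of $F$ under prior $\iota\in\{0,1\}$. Lemmas 4 and 5 give universal constants $c_1,C_1$ such that
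$$F_1-F_0\ge G:=c_1\kappa U,\qquad F_\iota\le C_1\kappa U,\qquad\operatorname{Var}_\iota(F)\le C_1\kappa^2uU\le\frac{4C_1\kappa^2U^2}d.$$
By Chebyshev's inequality, there is a universal $d_0$, independent of $\kappa$, such that for $d\ge d_0$ we have $|F-F_\iota|\le G/8$ with probability at least $19/20$ under prior $\iota$.

5. *Membership in the class.* Let
$$\Lambda=\sum_i\frac{s_i^2}{P_i}\sum_{l:\,i(l)=i}b_lJ_l^2.$$
Under either prior, $E\Lambda\le C\sum_is_i^2\le C$. By Lemma 5, the new cells from group $i$ have total unnormalized mass at most $\kappa P_i(6+2\Lambda)$. Markov's inequality gives a universal $C_2$ such that, with probability at least $19/20$, this mass is at most $C_2\kappa P_i$ for all $i$ simultaneously.

Require $C_2\kappa\le1$. On this event, group $i$ has $P_J$-mass at most $P_i$, so it can be coupled with part of group $i$ under $P$. By (12), Definition 4 and Lemma 5, neither overlap nor gap decreases. Couple all remaining $P$-mass with cell 0, whose overlap $1/2$ and gap $1/4$ are maximal. No cell of $P_J$ is tied, so $P_J\in\mathcal U(P)$.

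On the same event, $Z\le1+C_2\kappa$. If the event in step 4 also holds, then
$$|F/Z-F|\le C_2\kappa(C_1+c_1)\kappa U\le G/8$$
for small enough $\kappa$. Hence, with probability at least $9/10$ under prior $\iota$,
$$P_J\in\mathcal U(P)\quad\text{and}\quad\big|\Psi(P_J)-\tfrac12-F_\iota\big|\le G/4.\tag{13}$$

6. *Indistinguishability.* Suppose we observe independent Poisson counts for all atoms, with means $20n$ times their unnormalized masses. The counts in cell 0 do not depend on $J$.

For $i=i(l)$, the four counts in cell $l$ can be generated from one Poisson variable with mean $40n\kappa b_l\bar\omega_iz_i(J_l)^2$. Split this variable among the atoms $(1,1),(0,0),(0,1)$ with probabilities $\frac12,\frac14,\frac14$. Then add independent Poisson variables whose means do not involve $J_l$. Lemma 4 applies to the single variable with
$$v^2=40n\kappa\,(b_ls_i)(\bar\omega_is_i)\le40C_0\kappa\,nut=\frac{40C_0\kappa}L.$$
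Summing over cells, the two mixture laws of all the counts have total variation distance at most $Cd\exp\{-L/(80C_0\kappa)\}$. Since $d\le e^L$ and $L\ge1$, this is at most $1/10$ for a small enough universal $\kappa$.

7. *Reduction to testing.* Let $V$ be an estimator with maximal risk $R'$ over $\mathcal U(P)$. Put the Poisson records in random order. Their number has mean $20nZ\ge20n$, so Chebyshev's inequality shows that it is below $n$ with probability at most $1/10$. In that case, guess arbitrarily.

Otherwise, given $J$, the first $n$ records are an independent sample from $P_J$. Apply $V$ to them, and choose the $\iota$ for which $\frac12+F_\iota$ is nearer to $V$. On (13), a wrong choice requires $|V-\Psi(P_J)|\ge G/4$. Each of the two error probabilities is therefore at most $\frac1{10}+\frac1{10}+16R'/G^2$.

By step 6, the two error probabilities sum to at least $9/10$. Thus $R'\ge G^2/64\ge cB^2$. Together with step 1, this gives $R\ge c\,\eta(P)^2$. ∎

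## References

- Archive (2026). Fixed-overlap minimax rate for the optimal treatment value, Theorem 3, as cited in Source (2026).
- Cai, T. T., and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.
- Donoho, D. L., and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19.
- Hao, Y., and Orlitsky, A. (2019). Data amplification: instance-optimal property estimation. arXiv:1903.01432.
- Hao, Y., Orlitsky, A., Suresh, A. T., and Wu, Y. (2018). Data amplification: a unified and competitive approach to property estimation. *NeurIPS*; arXiv:1904.00070.
- Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64.
- Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.
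- Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. *Econometrica* 78.
- Kitagawa, T., and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica* 86.
- Koch, B., Chou, W., Bibaut, A., and Kallus, N. (2026). Policy learning with weak signals. arXiv:2610.10167.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35.
- Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.
- Luedtke, A. R., and van der Laan, M. J. (2016). Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Annals of Statistics* 44.
- Massart, P., and Nédélec, É. (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.
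- Mou, W., Ding, P., Wainwright, M. J., and Bartlett, P. L. (2023). Kernel-based off-policy estimation without overlap: instance optimality beyond semiparametric efficiency. arXiv:2301.06240.
- Polyanskiy, Y., and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
- Shi, C., Lu, W., and Song, R. (2020). Breaking the curse of nonregularity with subagging. *Journal of Machine Learning Research* 21.
- Source (2026). Manuscript on the minimax risk of the optimal treatment value with categorical covariates and a shrinking public overlap floor. This is the paper whose Theorem 1 is extended here.
- Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.
- Valiant, G., and Valiant, P. (2011). Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.
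- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.
- Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
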